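\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\pflow}{\mathsf{P}_{\mathrm{flow}}}
\newcommand{\fs}[2]{\langle #1 \mid #2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\ }

\title{Correlation Clustering in Signed Graphs without Odd Flow-Stars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted correlation clustering is NP-hard, and its standard linear programming relaxation fails already on odd flow-stars, on odd flow-circuits and on the flow-split-$K_5$.
We show that excluding the first of these obstructions is enough for tractability: the problem can be solved in polynomial time on all signed graphs without an odd flow-star strong minor, whether or not the relaxation is tight.
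Conversely, it is NP-hard on every class that contains an odd flow-star and is closed under strong minors and under gluing along pendant positive edges.
The algorithm rests on a structure theorem.
A simple 3-connected signed graph with connected positive subgraph and no odd flow-star strong minor has a tight relaxation, or has only three negative edges, or is arranged around a ring.
\end{abstract}

\section{Introduction}

A tight linear programming (LP) relaxation explains why some instances of an NP-hard problem are easy.
An obstruction to tightness, however, may reflect either the hardness of the problem or merely a weakness of the relaxation.
In this paper we tell these two possibilities apart for correlation clustering.

In correlation clustering one partitions the vertices of a signed graph so as to minimize the weight of the positive edges between clusters plus that of the negative edges within clusters \citep{Bansal2004}.
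The problem is equivalent to minimum multicut \citep{Demaine2006}.
\citet{Lange2020} asked which sign patterns allow an optimal partition to be found efficiently.
He studied the \emph{flow-partitionable} signed graphs, whose cycle relaxation is tight for all weights, and exhibited three kinds of forbidden strong minors: odd flow-stars, odd flow-circuits and the flow-split-$K_5$.

We prove that the problem is solvable in polynomial time as soon as the odd flow-stars are excluded (Theorem~\ref{thm:main}).
The resulting class, introduced in Section~\ref{sec:defs}, can be recognized in polynomial time and strictly contains the flow-partitionable signed graphs.
In Section~\ref{sec:structure} we show that each of the other two obstructions forces a rigid global structure on its 3-connected members.
In Section~\ref{sec:complexity} we turn this structure into an algorithm.
We also show that, unless $\mathrm{P}=\mathrm{NP}$, our class is the unique largest tractable class that is closed under strong minors and a natural gluing operation (Theorem~\ref{thm:dichotomy}).
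The proofs are given in the Appendix.

\section{Related Work}

The cycle relaxation is tight for at most two negative edges \citep{Hu1963} and for series-parallel graphs \citep{Chopra1994,Cornaz2011}.
Strong minors go back to \citet{Cornaz2011}.
\citet{Lange2020} characterized tightness when the positive subgraph is a tree or a circuit, and related the general case to the open classification of minimally non-ideal clutters with fat cores.
We start from his reduction to such clutters and handle fat cores by graph-theoretic arguments.
In doing so we borrow the use of three circuits and three covers through one edge from the work of \citet{Guenin2001} and \citet{Schrijver2002} on weakly bipartite graphs.
The form of our structure theorem is modeled on that for signed graphs without an odd $K_4$ \citep{Gerards1990}.

Minimum multicut is NP-hard for three terminals \citep{Dahlhaus1994}, on stars \citep{Garg1997} and on binary trees \citep{Calinescu2003}.
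It is polynomial on directed trees \citep{Costa2005} and on circuits \citep{Bentz2009}, although in the latter case the relaxation is not tight.
Theorem~\ref{thm:main} covers all the tractable sign patterns mentioned so far.
A separate line of work bounds the number of terminals and assumes that the graph is embedded in a surface or almost planar \citep{Colin2017,Focke2023,Hoersch2025}.
Those results are incomparable with ours.

\section{Correlation Clustering and Odd-Star-Free Signed Graphs}
\label{sec:defs}

Let $G=(V,E^+,E^-)$ be a signed graph with nonnegative rational edge weights $w$, and let $G^+=(V,E^+)$.
The \emph{cost} of a partition of $V$ is the weight of the positive edges between its clusters plus the weight of the negative edges within them.
\emph{Correlation clustering} asks for a partition of minimum cost.
A \emph{flow} is a circuit with exactly one negative edge, and $\F$ denotes the clutter of flows.
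The graph $G$ is \emph{flow-partitionable} if
\[
\pflow(G)=\{x\ge 0 \mid x(C)\ge 1 \text{ for all } C\in\F\}
\]
is integral.
In this case an optimal partition is found by linear programming.

Unless stated otherwise, the words \emph{connected}, \emph{adjacent} and \emph{neighbor} refer to $G^+$.
A \emph{negative neighbor} is a neighbor along a negative edge, and 3-connectivity of $G$ refers to all edges.
A \emph{strong minor} arises by contracting positive edges and deleting edges and isolated vertices.
Its vertices thus correspond to disjoint connected subsets of $V$.

\begin{defn}
A \emph{flow-star} has a \emph{hub} joined by positive edges to $k\ge3$ \emph{leaves}, and a circuit of negative edges through the leaves.
It is \emph{odd} if $k$ is odd.
A \emph{flow-circuit} has vertices $v_i$, $i\in\mathbb Z_k$, positive edges $v_iv_{i+1}$ and negative edges $v_iv_{i+2}$; we always require $k\ge5$.
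The \emph{flow-split-$K_5$} has positive edges $sa,sa',ab,ab',a'b,a'b',bt,b't$ and negative edges $st,aa',bb'$.
\end{defn}

\begin{defn}
A signed graph is \emph{odd-star-free} if it has no odd flow-star strong minor.
\end{defn}

Flow-partitionable graphs are odd-star-free, whereas odd flow-circuits and the flow-split-$K_5$ are not flow-partitionable \citep{Lange2020}.
Both are odd-star-free: in the former all positive degrees are two, and in the latter the three negative edges leave no vertex for a hub.
The class has a simple description in terms of forests.

\begin{lem}\label{lem:trees}
$G$ is odd-star-free if and only if every maximal forest of $G^+$ has an orientation in which each forest path between the ends of a negative edge is directed.
\end{lem}

\begin{lem}\label{lem:recognition}
Odd-star-free signed graphs can be recognized in polynomial time.
\end{lem}

\section{The Structure of Odd-Star-Free Signed Graphs}
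\label{sec:structure}

\subsection{Ideal Flow Clutters}

A clutter is \emph{ideal} if its covering polyhedron is integral, and \emph{minimally non-ideal (MNI)} if it is not ideal but all its proper minors are.
The \emph{degenerate projective plane} of order $k$ has the members $\{1,\dots,k\}$ and $\{0,i\}$ for $1\le i\le k$.
We use Lehman's theorem in the following form; see also \citet{Seymour1990}.

\begin{thm}[\citealp{Lehman1990}]\label{thm:lehman}
Let $\C$ be an MNI clutter on $n$ elements that is not a degenerate projective plane of order at least three.
Then $\C$ has exactly $n$ members $C_1,\dots,C_n$ of minimum size $c$, and covers $B_1,\dots,B_n$ of minimum size $b$, with the following properties for $d=cb-n+1\ge2$.
Every element lies in $c$ of the $C_i$.
The number $|C_i\cap B_j|$ is $d$ if $i=j$ and $1$ otherwise.
The number of indices $i$ with $e\in C_i$ and $e'\in B_i$ is $d$ if $e=e'$ and $1$ otherwise.
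\end{thm}

Our first result is a sufficient condition for tightness in general graphs.
It excludes flow-circuits of both parities, which is all we need.

\begin{thm}\label{thm:ideal}
An odd-star-free signed graph with no flow-circuit and no flow-split-$K_5$ strong minor is flow-partitionable.
\end{thm}

\subsection{Rigid Minors}

We call $G$ \emph{reduced} if it is simple and 3-connected and $G^+$ is connected.

\begin{lem}\label{lem:k5}
A reduced odd-star-free signed graph with a flow-split-$K_5$ strong minor has exactly three negative edges.
\end{lem}

\begin{defn}
A \emph{ring} is a decomposition of $G^+$ into three edge-disjoint subgraphs, any two of which share exactly one vertex, these three vertices being distinct.
A positive circuit \emph{winds} if it has edges in all three subgraphs.
The graph $G$ is \emph{circular} if $G^+$ is 2-connected and has a ring with the following property.
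\begin{itemize}
\item[(P)] Every connected vertex set that is disjoint from some winding circuit has at most one negative neighbor outside itself.
\end{itemize}
\end{defn}

For example, $G$ is circular whenever $G^+$ is a circuit of length at least three.
In general the positive subgraph of a circular graph may contain arbitrarily large cliques.

\begin{lem}\label{lem:ring}
A reduced odd-star-free signed graph with a flow-circuit strong minor is circular.
\end{lem}

Theorem~\ref{thm:ideal} and Lemmas~\ref{lem:k5} and~\ref{lem:ring} together give the structure theorem.

\begin{thm}\label{thm:structure}
Every reduced odd-star-free signed graph is flow-partitionable, or has exactly three negative edges, or is circular.
\end{thm}

\section{Complexity of Correlation Clustering}
\label{sec:complexity}

\subsection{Few Negative Edges}

Three negative edges suffice for NP-hardness in general.
Without odd flow-stars, however, the isolating cuts of \citet{Dahlhaus1994} can be completed to a partition at no loss.

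\begin{lem}\label{lem:few}
For every fixed $k$, correlation clustering is solvable in polynomial time on odd-star-free signed graphs with at most $k$ negative edges.
\end{lem}

\subsection{Circular Graphs}

In a circular graph we guess how many clusters are met on the way around the ring, as \citet{Bartholdi1980} do for circular-ones matrices.
What remains is a totally unimodular problem.

\begin{lem}\label{lem:circular}
There is a polynomial-time algorithm that returns a partition for every weighted signed graph, and an optimal one if the graph is reduced and circular.
\end{lem}

\subsection{General Graphs}

Splitting along separations of order two now yields our main result.

\begin{thm}\label{thm:main}
Correlation clustering with nonnegative rational weights is solvable in polynomial time on odd-star-free signed graphs.
\end{thm}

\subsection{Discussion}

Theorem~\ref{thm:main} is best possible in the following sense.
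For $i=1,2$ let $G_i$ be disjoint signed graphs, and let $b_i$ be a vertex of $G_i$ with exactly one positive edge $b_iv_i$.
To \emph{glue} $G_1$ and $G_2$, delete $b_1$ and $b_2$, add the positive edge $v_1v_2$, and add a negative edge between every negative neighbor of $b_1$ and every negative neighbor of $b_2$.
In the language of multiflows, we identify two pendant edges and concatenate the commodities that use them.

\begin{thm}\label{thm:dichotomy}
The odd-star-free signed graphs are closed under strong minors and gluing.
On any class with these two closure properties, weighted correlation clustering is polynomial if the class contains no odd flow-star, and NP-hard otherwise.
\end{thm}

Some closure assumption beyond strong minors is needed, since the strong minors of a single flow-star form a finite class.

\section{Conclusion and Future Work}

We have shown that correlation clustering is tractable in the absence of odd flow-stars, and that this condition is sharp for classes closed under strong minors and gluing.
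Our algorithm solves the flow-partitionable pieces by general linear programming, and a combinatorial algorithm for them would be desirable.
We also leave open whether the convex hull of the covers of $\F$ has an extended formulation of polynomial size for every odd-star-free signed graph.

\appendix
\section{Proofs}

We write $\fs{H}{L_1,\dots,L_k}$ for the flow-star minor with hub $H$ and leaves $L_1,\dots,L_k$.
We often extend disjoint connected subsets of a connected set to a partition into connected sets.
We use Menger's theorem in its augmenting form: the ends of a family of disjoint paths between two sets remain ends in some maximum family.
We also use the following observation.
\begin{itemize}
\item[(E)] If a flow-star has an even number of leaves, and a positive path avoiding its hub joins leaves of different parity, then there is an odd flow-star.
\end{itemize}
Indeed, a minimal such path merges two leaves and splits the negative circuit into two odd ones, one of which has length at least three.

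\subsection{Section \ref{sec:defs}}

\paragraph{Lemma \ref{lem:trees}}
\begin{proof}
At a vertex $v$ of the forest, join two forest edges if both lie on the path of some negative edge.
An odd circuit in this auxiliary graph gives an odd flow-star with hub $v$.
If all auxiliary graphs are bipartite, orient the forest vertex by vertex, with one color class entering $v$ and the other leaving it.
Conversely, the positive edges of an odd flow-star minor, together with spanning trees of its hub and leaves, extend to a maximal forest.
An orientation as stated would 2-color the odd circuit of leaves.
\end{proof}

\paragraph{Lemma \ref{lem:recognition}}
\begin{proof}
One can test in polynomial time whether given vertex sets of bounded total size extend to disjoint connected sets \citep{RS1995}.
This detects flow-stars with three leaves, so assume there is none.
By the previous proof we may guess a hub that is a single vertex $v$.
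Take an odd flow-star at $v$ with fewest leaves, and enlarge the leaves to cover the components of $G^+-v$ that they meet.
Merging two adjacent nonconsecutive leaves, or three consecutive leaves with connected union, would give a smaller one.
So each of these components consists of one leaf or of two consecutive leaves.

Let $H$ be the simple graph that the negative edges induce on the components of $G^+-v$ adjacent to $v$.
If $H$ is not bipartite, there is an odd flow-star.
Otherwise there is one if and only if some component on a circuit of $H$ splits into two consecutive leaves.
To test this, guess the three negative edges involved and two edges at $v$, apply the result above inside the component, and search for the rest of the circuit in $H$.
\end{proof}

\subsection{Section \ref{sec:structure}}

\begin{lem}\label{lem:rails}
Let $G$ be odd-star-free and let $W,W_1,\dots,W_r$, $r\ge3$, be disjoint connected sets.
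Suppose that each $W_i$ has a positive edge to $W_{i+1}$ and a negative edge to $W_{i+2}$ whenever these exist, and that $W$ has negative edges to three of the $W_i$.
Then one vertex meets all positive paths in $W$ from a neighbor of $W_1$ to a neighbor of $W_r$.
\end{lem}
\begin{proof}
Otherwise $W$ splits into connected sets $X,Y$, both adjacent to $W_1$ and to $W_r$.
Say $X$ has negative edges to $W_i$ and $W_j$ with $i<j$.
This gives $\fs{Y}{X,\,W_1\cup\dots\cup W_i,\,W_{i+1}\cup\dots\cup W_r}$.
\end{proof}

\paragraph{Theorem \ref{thm:ideal}}
\begin{proof}
Let $G$ be a counterexample whose proper strong minors are all flow-partitionable.
It has at least two negative edges, by the max-flow-min-cut theorem.
No two of them are parallel, as parallel negative edges have equal coordinates at every vertex of $\pflow(G)$.
Following \citet{Lange2020}, choose $Z\subseteq E^-$ maximal such that the contraction $\C=\F/Z$ is not ideal.
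Then $\C$ is MNI.
The \emph{clusters} of a minimal cover $B$ of $\F$ are the components of $G^+-B$.
The set $B$ consists exactly of the positive edges between clusters and the negative edges within clusters.

\step{Step 1: Rows.}
Suppose $\C$ is a degenerate projective plane of order $k\ge3$.
The element $0$ is positive, since otherwise $1,\dots,k$ are parallel edges.
Some $i$ may be negative, and then $0$ is parallel to it; if not, $0$ meets every edge of the path $\{1,\dots,k\}$.
In both cases $0$ lies on a positive circuit, which every minimal cover $\{0,j\}$ must meet twice.
So $\{1,\dots,k\}$ is a positive path with the same ends as $0$, and $\{0\}$ is a member, a contradiction.

Thus Theorem~\ref{thm:lehman} applies.
We call the $C_i$ \emph{rows} and identify sets with their incidence vectors.
The matrix $A$ of the rows has an inverse, with columns $(B_i-\frac1c\1)/(d-1)$.
Row $i$ comes from a flow that consists of a negative edge $f_i$, its \emph{demand}, and a shortest positive path between the ends of $f_i$.
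Every such shortest path gives a row.
Let $R_f$ be the set of rows with demand $f$.
It is nonempty for every $f\in E^-$, since $G-f$ is flow-partitionable.
Also $Z\neq\emptyset$, for otherwise $E^-$ would be an integral solution of $Ax=\1$.
Exchanging subpaths and using the linear independence of the rows gives:
\begin{itemize}
\item[(X)] The paths of two rows with different demands intersect in a path or not at all. Two rows with the same demand and a common vertex agree before it or after it.
\end{itemize}
Row $i$ \emph{owns} $e$ if $e\in C_i\cap B_i$.
Every element has $d$ owners.
Any two of them have no other element in common, and neither do their covers.
If $d=2$ then $Z=E^-$, because the path of an owner $i$ of a negative element would have its ends in one cluster of $B_i$ and exactly one edge in $B_i$.

\step{Step 2: For each $f\in Z$ there is $B^f\subseteq E(\C)$ that misses the rows in $R_f$, meets every other row once, and forms with $f$ a minimal cover of $\F$.}
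At the vertex of $\pflow(G)$ that is $0$ on $Z$ and $1/c$ elsewhere, only the rows and the constraints $x_h\ge0$, $h\in Z$, are tight.
Relaxing $x_f\ge0$ leads along an edge to a vertex $y$.
It suffices to show that $y$ is integral, and we use Lehman's counting argument.

Suppose $y$ is fractional.
Its support $S$ contains $E^+$ by the minimality of $G$.
For $i\in R_f$ and $j\notin R_f$, extend the two flows to a nonsingular $S\times S$ matrix of tight flows restricted to $S$.
No line of this matrix is all ones, as $y$ is fractional.
Consider a zero entry in a row of sum $\rho$ and in a column $e$ of sum $\gamma$.
Without its coordinate $e$, the point $y$ lies in a face of $\pflow(G-e)$ of dimension less than $\gamma$.
So it is a combination of at most $\gamma$ integral vertices and extreme rays of this face.
Each of these vertices meets the row once and the rays miss it, whence $\rho\le\gamma$.
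Both $1/(|S|-\rho)$ and $1/(|S|-\gamma)$ sum to $|S|$ over the zero entries, so $\rho=\gamma$ throughout.
But the flow of $i$ has $c+1$ elements in $S$ and that of $j$ at most $c$.
Hence $E^+\subseteq C_i\cup C_j$ for all such $i$ and $j$.

Now $G^+$ is not a path, since interval matrices are ideal.
A positive edge outside $C_i$ lies in all rows outside $R_f$, and one outside $C_j$ lies in all rows of $R_f$.
Thus $2c\ge n\ge c(b-1)+1$, so $b=d=2$, $n=2c-1$ and $Z=E^-$.
One of the two families has $c$ rows, so $c-1$ columns of $A$ coincide and $c=2$.
The three positive edges then form paths in pairs.
They do not form a triangle, as the rows are shortest paths, so $G$ is an odd flow-star.
This contradiction proves the claim.

Multiplication by $A$ shows that, for some integer $m$,
\begin{equation}\label{eq:Bf}
(d-1)B^f+\sum_{i\in R_f}B_i=m\1,\qquad |R_f|=mc-d+1 .
\end{equation}

\step{Step 3: Cells and chains.}
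A \emph{pair} is $(B,B')$, where $B=B_i$ and either $B'=B_j$ with $j\ne i$, or $B'=B^f$ with $f=f_i\in Z$.
The rows $i,j$, respectively the rows in $R_f$, are \emph{exceptional}.
Every other row meets both $B$ and $B'$ exactly once.
The components of $G^+-(B\cup B')$ are \emph{cells}, and $\hat u$ is the cell of a vertex $u$.
Let $\Gamma$ be the simple graph on the cells whose \emph{red} and \emph{blue} edges come from the positive edges in $B\setminus B'$ and in $B'\setminus B$.
A \emph{diagonal} is a negative edge whose ends are separated by both clusterings.
It is never parallel to an edge of $\Gamma$.
Edges $xy,yz$ of $\Gamma$ are \emph{linked} if a diagonal joins $x$ and $z$; they then differ in color.

\emph{The red edges lie in one component of the graph of links. If $B'=B_j$ and $c\ge3$, the graph of links is connected.}
Given a component, consider the elements of $B\triangle B'$ that join the two cells of one of its edges.
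Give them value $1$ if they lie in $B$ and $-1$ otherwise.
This vector sums to zero on each non-exceptional row, and for $B'=B^f$ it has the same sum on all rows of $R_f\setminus\{i\}$.
So it is a combination of $\1,B,B'$ and is constant on $B\setminus B'$ and on $B'\setminus B$.
This proves the first assertion.
For the second, consider a non-exceptional row through a red edge.

A \emph{fan at $x$} is a path of links whose edges all contain $x$; we list it by their other ends.
A \emph{chain} is an induced path of links.
A \emph{loop} is a chain of at least three edges whose end edges share a cell that lies on no other of its edges.
It is \emph{simple} if it contains no other loop.
A chain without loops whose end edges share a cell is a fan.
A simple loop consists of a circuit $Q$ on cells $0,1,\dots,k-1$, starting and ending at $0$, and of pendant edges at cells $y\ne0$.
Those at $y$ are the inner edges of a fan from $y-1$ to $y+1$.

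Suppose $y$ has pendant edges.
Their number is odd, or else their ends and $Q-y$ are the leaves of an odd flow-star.
Consequently no negative edge joins two cells of $Q-y$, even after contracting other edges into $Q-y$, as we could split that leaf in two.
So every other cell except $0$ is next to $y$ and has no pendant edges.
Since diagonals are not parallel to edges, $k=4$ and $y=2$.
We call such a loop a \emph{pocket} with \emph{apex} $2$.
Its end edges have the same color.

Consider an edge linked to the edge $01$ of a pocket, with third cell $z$.
By the above, $z=2$ or $z$ is pendant at $2$.
In the latter case the edge is $0z$, since an edge $1z$ gives a flow-star with hub $1$ and leaves $0$, $z$ and the rest of the pocket.
But $0z$ is linked to $z2$.
Hence:
\begin{itemize}
\item[(A)] A chain that contains a pocket equals it. The apex is the only $\Gamma$-neighbor of $1$ joined to $0$ by a diagonal.
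\end{itemize}

If there are no pendant edges then $k\ge5$, since $k=3$ gives a parallel diagonal and $k=4$ links the end edges.
We call this a \emph{long loop}.
It is a flow-circuit without the negative edge between $k-1$ and $1$.
\begin{itemize}
\item[(B)] A positive path between two cells of a long loop that avoids its other cells joins consecutive cells, or joins $0$ to $2$ or to $k-2$.
\end{itemize}
Indeed, add the interior of the path to the hub in the following flow-stars.
For ends $1,k-1$ take $\fs{1}{0,2,\{3,\dots,k-1\}}$.
For an end $y$ with $3\le y\le k-3$ take hub $y$ and leaves $y-1$, $y+1$ and the rest.
Up to symmetry there remain ends $2$ and $z\ge4$.
Here take $\fs{2}{\{0,1\},3,\{4,\dots,k-1\}}$ if $k\ge6$, and $\fs{4}{0,3,\{1,2\}}$ if $k=5$.

\step{Step 4: The case $d=2$.}
Take any row $i$, its demand $f=st$ and the pair $(B_i,B^f)$.
The row gives two red edges $\hat sx$ and $x\hat t$, which are joined by a chain $\mathcal K$.
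It is not a fan, since $f$ would complete an odd flow-star.
It is not a pocket, since $s$ and $t$ lie in different clusters of $B_i$.
So it contains a long loop, and no pocket.
Let $K$ be a minimal non-simple loop in $\mathcal K$ if there is one, and $K=\mathcal K$ otherwise.
Let $Q$ be a long loop in $K$.
Then $Q\ne K$, or else $f$ completes a flow-circuit.

Suppose an edge of $K$ after $Q$ contains a cell $y\in\{1,\dots,k-2\}$, and take the first such edge.
It closes a loop $Q'$ properly contained in $K$, which is therefore long.
Its cells are $y,\dots,k-1,0,w_1,\dots,w_q=y$, and a diagonal joins $k-1$ and $w_1$.
If $y=1$, contracting the $w_j$ gives a flow-circuit.
If $y\ge3$, we have $\fs{0}{\{1,\dots,y-1\},\{w_1,\dots,w_q\},\{y+1,\dots,k-1\}}$.
So $y=2$, and $q=2$ by symmetry.
The end edges of $Q\cup Q'$ are then disjoint, so by symmetry $K$ continues after $w_12$, with a third cell $z$.
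If $z\notin Q$, contracting it gives a negative edge $w_12$ and $\fs{0}{w_1,\{1,2\},\{3,\dots,k-1\}}$.
If $z\in\{0,1,3\}$, an edge is repeated.
Any other $z$ contradicts (B).

So the edges after $Q$ meet $Q$ only in $k-1$ and $0$, and those before it only in $0$ and $1$.
With their diagonals, these two parts remain connected in $G$ to $k-1$ and to $1$, respectively, when $0$ is deleted.
They share the common cell of the end edges of $K$.
If that cell is $0$, then $K=\mathcal K$ and $f$ joins them.
Thus they contain, possibly with $f$, a path from $k-1$ to $1$ that avoids the rest of $Q$.
Choose one with fewest negative edges.
It has at least one by (B), and not exactly one, as there is no flow-circuit.
By minimality its inner positive pieces extend to disjoint connected sets adjacent to $0$.
With $Q-0$, either whole or split in two by the diagonal $13$, they are the leaves of an odd flow-star.

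\step{Step 5: The case $d\ge3$; we show that $d=3$.}
\emph{Every positive edge, and every vertex other than the ends of $f$, is avoided by two rows of $R_f$.}
By (X) the rows of $R_f$ through such a vertex share an edge, so consider an edge $e$ on one of them.
If $f\notin Z$, use the owners of $f$.
If $f\in Z$, then $m\ge2$ in \eqref{eq:Bf} since $B^f\ne\emptyset$.
At most $m$ rows of $R_f$ own $e$ and at most $c-d$ others contain it, which leaves $(m-1)(c-1)\ge2$.

Hence all rows of a demand lie in one block of $G^+$.
As $A^{-1}$ has no zero entry, $G^+$ is 2-connected.

\emph{No pair has a long loop.}
Otherwise, by (B), the non-exceptional rows of the diagonal $13$ stay in the cells $1,2,3$, and those of the diagonal $02$ avoid $3,\dots,k-1$.
Let $W$ consist of the cells $1,2$ and the middle cells of the latter rows.
Apply Lemma~\ref{lem:rails} to $W$ and $3,\dots,k-1,0$.
The resulting vertex is an inner vertex of all these rows of $13$ if it lies in cell $2$, and of all these rows of $02$ otherwise.
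So one of the two diagonals has two exceptional rows.
The same holds for their mirror images.
But at most two exceptional rows have a diagonal as demand.
We conclude:
\begin{itemize}
\item[(C)] Two edges at a cell that lie in one component of links are joined by a fan or are the end edges of a pocket.
\end{itemize}

For distinct clusters $X,Y$ of $B_i$, let $\delta(X,Y)$ be the number of positive edges of $C_i$ between them, minus one if $f_i$ joins them.
Take the vector of all positive edges between $X$ and $Y$, subtract the negative elements of $\C$ between them, and add $B^h$ for each $h\in Z$ between them.
This integer vector has the same sum on all rows, except that on $C_i$ the sum is larger by $\delta(X,Y)$.
So it differs from $\delta(X,Y)B_i/(d-1)$ by a constant, and $d-1$ divides $\delta(X,Y)$.
The numbers $\delta$ are at least $-1$ and sum to $d-1$.
Thus one equals $d-1$ and the others vanish.
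Since the flow is a closed walk on the clusters, $d$ is odd.

Suppose $d\ge5$.
Call an inner vertex of a row \emph{private} if no other row with the same demand contains it.
By (X), a vertex of row $i$ is private if there are two elements of $B_i$ on either side of it, where the demand counts for both sides.
So each row has at least $2(d-3)\ge4$ incidences $(e,y)$ of an owned edge with a private vertex.
On the at most $2n$ incidences of $G^+$, join $(e,y)$ and $(e',y)$ if a row passes through $e,y,e'$ with $y$ private.
Distinct owners of $e$ give distinct neighbors, so the degrees sum to at least $4n$ and there is a circuit.
Its rows have distinct demands, and by (X) they form a flow-star with hub $y$.
As $G^+-y$ is connected, there is an odd one by (E).
Hence $d=3$.

The clusters of $B_i$ along row $i$ therefore read $S,M,S$, or $S,T,S,T$, or, up to reversal, $S,M,S,T$.

\step{Step 6: A blocking property.}
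\emph{Let $(B_i,B')$ be a pair.
Let the path of row $i$ consist of a path $L$ from $s$ to $u$, an edge $uv\in B_i$, and a path within $\hat v$.
Suppose $L$ has no edge of $B'$, and has either one edge of $B_i$, or two and then $s,u$ lie in one cluster of $B_i$.
Let $x$ be the first cell after $\hat u$ on $L$ from $u$.
Let $D$ be a path in $\Gamma$ from $\hat v$ to a red neighbor $x'$ of $\hat u$, containing neither $\hat u$ nor another $\Gamma$-neighbor of $\hat u$.
If a fan at $\hat u$ joins $x$ and $x'$, then $D$ contains a cell of $L$.}

Suppose not, and let $x=z_0,\dots,z_r=x'$ be the fan, so $r$ is even.
If $s\notin\hat u$, we have $\fs{\hat u}{x\cup\hat s,z_1,\dots,z_{r-1},D}$.
So let $s\in\hat u$.
Delete from $\hat u$ the piece of $L$ containing $s$, let $H_2$ be the component of $u$, and let $H_1=\hat u\setminus H_2$.
Both sets are connected and adjacent to $x$, and $f_i$ joins $H_1$ to $\hat v$.
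The edge of $L$ from $H_2$ to $x$ is an inner edge of row $i$.
By (X) it has a non-exceptional owner whose path meets row $i$ in this edge only.
Its demand $h$ has one end in $H_2$ or in a blue neighbor adjacent to $H_2$.
The other end lies in a cell $x''$ that equals $x$, or is adjacent to $x$ and is no $\Gamma$-neighbor of $\hat u$.
In the second case the first end lies in $H_2$.

If $x''\notin D$, merge it with $x$ and contract $D$.
Form a tree from an edge $H_1H_2$ by attaching $x$ to $H_1$, attaching $D$ and the blue neighbor, if any, to $H_2$, and attaching each remaining $z_j$ to an adjacent one of $H_1,H_2$.
Orient it by Lemma~\ref{lem:trees}.
Because of the fan we may assume that both $x$ and $D$ are sinks.
Then $f_i$ directs the central edge towards $H_2$ and $h$ directs it towards $H_1$, a contradiction.

If $x''\in D$, then $D'=D-x'$ is adjacent to $x$ and has negative edges to $H_1$ and to $H_2$.
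Write $\{H_1,H_2\}=\{H,H'\}$ with $H$ adjacent to $z_1$, and let $z_j$ be the first cell of the fan not adjacent to $H$.
We obtain $\fs{H}{x\cup H'\cup z_j,z_1,\dots,z_{j-1}}$ if $j$ is odd, $\fs{H}{x\cup D',z_1,\dots,z_{j-1},z_j\cup H'}$ if $j$ is even, and $\fs{H}{x\cup H',z_1,\dots,z_{r-1},D}$ if there is no such $j$.
This proves the property.

It excludes the pattern $S,M,S,T$.
Take $B'=B^{f_i}$ if $f_i\in Z$, and the cover of an owner of $f_i$ otherwise.
Let $uv$ be the edge from $S$ to $T$, and $D=\{\hat v\}$.
The cells $x$ and $\hat v$ lie in different clusters of $B_i$, so (C) provides the fan.

\step{Step 7: Three owners.}
Since $Z\ne\emptyset$, some row has the pattern $S,T,S,T$.
Let $e=uv$ be the middle one of the edges it owns, and let $1,2,3$ be the owners of $e$.
Let $U_i\ni u$ and $V_i\ni v$ be clusters of $B_i$, and let $L_i\ni u$ and $P_i\ni v$ be the two parts of the path of row $i$ without $e$.
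Then $L_j\subseteq U_i$ and $P_j\subseteq V_i$ for $j\ne i$.
Let $L_i^0$ be the part of $L_i$ from $u$ up to its first edge of $B_i$, and let $L_i^+$ be the rest.
Define $P_i^0$ and $P_i^+$ likewise.
Row $i$ is \emph{left} if only $L_i^+$ is nonempty, \emph{right} if only $P_i^+$ is, and \emph{two-sided} otherwise.
In the last case $L_i^+\subseteq V_i$ and $P_i^+\subseteq U_i$.
At least one row is two-sided.
By (X), two of the rows share only the vertices $u,v$, unless they have the same demand and are both left or both right.

Cells below refer to $(B_i,B_j)$, so the third row lies in $\hat u\cup\hat v$.
Write $i\to j$ if there is a positive path $Q_{ij}$ from $L_i^+$ to $P_j^+$ that avoids $\hat u\cup\hat v$, lies in $V_i$ if $i$ is two-sided, and lies in $U_j$ if $j$ is two-sided.
A minimal such path meets the three rows only in its ends.

\emph{(a) If $i$ is left and $P_j^+\ne\emptyset$, then $i\to j$; likewise if $j$ is right and $L_i^+\ne\emptyset$.}
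Suppose the red edges at $\hat u$ are pairwise joined by fans.
Go from $\hat v$ to the next cell of $P_j$, and continue within $U_j$ up to the first $\Gamma$-neighbor of $\hat u$.
By Step~6 we meet a cell of $L_i$, as required.
Otherwise all edges at $\hat u$ are red by (C), so $j$ is right.
The demand of the third row has a row avoiding $e$, which gives a path $\hat u,w,\hat v$ in $\Gamma$.
The edge $\hat uw$ ends a pocket, whose apex is $\hat v$ by (A).
So $\hat v$ has edges of both colors, and the first argument applies with the sides exchanged.

\emph{(b) If $i$ and $j$ are two-sided, then $i\to j$ or $j\to i$.}
Let $x_i,y_i$ be the cells of $L_i^+,P_i^+$, and similarly for $j$.
Suppose $x_i\ne y_j$ and $x_j\ne y_i$, and take a fan at $\hat u$ from $x_i$ to $x_j$.
If it avoids $y_i$ and $y_j$, then $\hat v\cup y_i\cup y_j$ completes it to an odd flow-star.
The same holds for its initial part if it reaches $y_j$ before $y_i$.
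So it passes through $y_i$, and by symmetry also through $y_j$.
Exchanging the sides, $x_i$ and $x_j$ are adjacent to $\hat v$.
This contradicts (E).

\emph{(c) If $i$ and $j$ are left, a negative edge joins the first cells $x_i$ and $x_j$ of $L_i^+$ and $L_j^+$.}
Edges of both colors meet $\hat u$, so all edges at $\hat u$ are joined by fans.
Take a path in $\Gamma$ from $x_i$ to $\hat v$ within $V_i$.
By Step~6 its last $\Gamma$-neighbor of $\hat u$ is $x_i$.
The same holds for $j$.
By (E), a fan from $x_i$ to $x_j$ has a single link.

Suppose first that no two rows are both left or both right.
By (a) and (b) there are two possibilities up to numbering.
The first is that all rows are two-sided and $1\to2\to3\to1$.
Then the sets $L_i^+\cup Q_{i,i+1}\cup P_{i+1}^+\subseteq V_i\cap U_{i+1}$ are the leaves of a flow-star with hub $L_1^0\cup L_2^0\cup L_3^0$.
The second is that $2$ is two-sided, $1\to2\to3$ and $1\to3$.
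Then $Q_{12}\subseteq U_2$ and $Q_{23}\subseteq V_2$ are disjoint.
The sets
\begin{gather*}
s=L_2^+,\qquad a=L_1^0\cup L_2^0\cup L_3,\qquad a'=P_3^+\cup(Q_{23}\setminus s),\\
t=P_2^+,\qquad b=P_1\cup P_2^0\cup P_3^0,\qquad b'=L_1^+\cup(Q_{12}\setminus t)
\end{gather*}
form a flow-split-$K_5$, in which a subpath of $Q_{13}$ provides the edge $a'b'$.

By symmetry it remains that $1,2$ are left and $3$ is two-sided.
By (c) there is a negative edge whose ends are joined to $L_1^+$ and $L_2^+$ by minimal paths $H_1\subseteq x_1$ and $H_2\subseteq x_2$.
If $f_1\ne f_2$, we have $\fs{L_1^0\cup L_2^0}{L_1^+\cup H_1,\,L_2^+\cup H_2,\,P_1\cup P_2}$.
So $f_1=f_2=sv$, and $L_1,L_2$ share only $u$ and $s$.
Put $b=L_1^0\cup L_2^0\cup L_3$.
Follow $Q_{13}$ from $P_3^+$ and stop it at its first vertex in $L_1^+\cup H_1\cup H_2$.
If it stops in $H_2$, we have
\[
\fs{L_2^+-s}{L_1^+\cup H_1,\ (H_2\setminus L_2)\cup Q_{13}\cup P_3^+,\ b\cup P_3^0}.
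\]
So it stops in $a=(L_1^+-s)\cup H_1$, and likewise $Q_{23}$ stops in $a'=(L_2^+-s)\cup H_2$.
Let $b'$ consist of $P_3^+$ and the inner vertices of these two paths.
Then $\{s\},a,a',b,b'$ and $t=P_3^0$ form a flow-split-$K_5$, the final contradiction.
\end{proof}

\paragraph{Lemma \ref{lem:k5}}
\begin{proof}
Take minimal trees in the six sets of the minor.
Suppose that in the set $a$ the path from the negative edge attaches away from the vertex where the three positive branches meet.
Then this vertex is the hub of a flow-star.
Its leaves are $\{a,s\},\{a',b\},\{b',t\}$ if the path attaches towards $s$, and $\{a,b\},\{a',s\},\{b',t\}$ if it attaches towards $b$.
By symmetry $G$ thus contains a subdivision $S$ of the flow-split-$K_5$ in which each of the three \emph{negative branches} has exactly one negative edge.

A negative edge between any other two vertices of the flow-split-$K_5$ creates an odd flow-star.
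Up to symmetry it is $sa$, $ab$ or $at$, which give $\fs{a'}{s,\{a,b\},\{b',t\}}$, $\fs{a'}{b,\{s,a\},\{b',t\}}$ and $\fs{b}{t,a,\{a',s\}}$.
Call a negative edge outside $S$ \emph{attached} if its ends have disjoint positive paths to $S$.
Contracting branches shows that these paths must end on a single negative branch, for every choice of $S$.

Let $N$ be a negative branch with ends $p,q$ and negative edge $e$, and let $S_0$ be $S$ without the interior of $N$.
Among the pairs of vertices that separate the ends of $e$ from $S_0$ in $G^+$, there is one closest to $S_0$.
Let $Y$ consist of this pair and all vertices that it separates from $S_0$.

Suppose there is a fourth negative edge.
We claim that, for some $N$, an edge $h$ attached to $N$ has an end outside $Y$.
If $|Y|>2$ for some $N$, 3-connectivity gives a negative edge from $Y$ minus the pair to $V\setminus Y$, and it is attached to $N$.
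Otherwise each $Y$ consists of the ends of $e$, and any attached edge will do, as $G$ is simple.
One exists because $G$ has no cut vertex.
Thus no two vertices separate all ends of $e$ and $h$ from $S_0$ in $G^+$.

We look for a connected set $X$ off $S_0$ containing one end of each of $e$ and $h$, and for disjoint positive paths from $X$ and the two other ends to $p$, $q$ and a third vertex $z$ of $S_0$, in some order.
Suppose a $p$--$q$ path with interior off $S_0$ has $e$ and $h$ as its only negative edges.
Let $X$ be its part between them and contract $X$.
Menger's theorem gives the three paths: a separator containing $X$ must also meet the two outer parts of the path, and one avoiding $X$ has three vertices by the choice of $h$.

Otherwise $N$, $h$ and its two paths contain a circuit with negative edges $e,h$ and two positive parts.
It has three disjoint positive paths to $S_0$, ending at $p,q,z$.
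Those to $p$ and $q$ start on different parts, so we may assume that one part $X$ contains only the start of the path to $p$.
If $p\notin X$ we are done.
If $p\in X$, we get a new negative branch from $p$ to $q$ and a negative edge attached at $p$ and $z$, which is impossible.

Contract $S_0$ so that $z$ becomes a branch vertex other than $p,q$.
Then $X$ is adjacent to one of $p,q,z$ and has negative edges to the other two.
The former is the hub of a flow-star with the leaf $X$ and two further leaves, listed here up to symmetry.
\[
\begin{array}{c|c|c|l}
pq & z & \text{hub} & \text{further leaves}\\\hline
aa' & s\text{ or }t & z & \{a,b\},\ \{a',b'\}\\
aa' & b & b & \{a,s\},\ \{a',b',t\}\\
aa' & s & a & \{s\},\ \{a',b,t\}\\
aa' & b\text{ or }t & a & \{b,t\},\ \{a',b'\}\\
st & a & a & \{s,a',b\},\ \{t,b'\}\\
st & a & s & \{a\},\ \{a',b,t\}\\
st & a & t & \{a,b\},\ \{s,a',b'\}
\end{array}
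\]
Hence there is no fourth negative edge.
\end{proof}

\paragraph{Lemma \ref{lem:ring}}
\begin{proof}
Let the flow-circuit be given by a partition of $V$ into connected sets $A_i$, $i\in\mathbb Z_k$, and negative edges $g_i$ between $A_{i-1}$ and $A_{i+1}$.
The set $A_i$ is adjacent only to $A_{i\pm1}$.
Otherwise it is the hub for the leaves $A_{i-1}$, $A_{i+1}$ and the rest.

\step{Step 1: Segments.}
In this proof a positive closed walk \emph{winds} if its image goes around $\mathbb Z_k$ a nonzero number of times.
A \emph{joint} is a vertex on all winding circuits.
By Lemma~\ref{lem:rails} each $A_i\cup A_{i+1}$ contains a joint, so there are at least three.
A closed walk that misses a joint does not wind.
Hence the joints are cyclically ordered, in accordance with the $A_i$, and each component of $G^+$ without the joints either \emph{hangs} at one joint or is adjacent to exactly two consecutive joints $l,r$.
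The components of the second kind form the interior $K^\circ$ of the \emph{segment} $K=K^\circ\cup\{l,r\}$.
Every vertex of $K^\circ$ is avoided by some positive $l$--$r$ path in $K$.
A segment meets at most three of the $A_i$, and we call it \emph{special} if it meets three.

\step{Step 2: Forks.}
A \emph{fork} on a winding circuit $Q$ has a \emph{hub} $v$ and \emph{ends} $x,y$, which are distinct vertices of $Q$.
It has connected sets $S_1,\dots,S_m$ off $Q$ and adjacent to $v$, the \emph{spurs}, where $m\ge1$.
It also has positive paths $S_0$ and $S_{m+1}$, the \emph{legs}, which start at the \emph{terminals} $x^*,y^*$ and meet $Q$ only in their last vertices $x,y$.
All $S_j$ are disjoint, and consecutive members of $x^*,S_1,\dots,S_m,y^*$ are joined by negative edges.
As $G$ is odd-star-free:
\begin{itemize}
\item[(F)] The number $m$ is odd. No negative edge joins disjoint connected sets $W_1\ni x^*$ and $W_2\ni y^*$ that are adjacent to $v$ and avoid $v$ and the spurs.
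\end{itemize}
Call a spur \emph{pendant} if it is not connected to $Q-v$ in $G^+-v$, and a fork \emph{plain} if $m=1$ or all spurs are pendant.
If $m\ge3$, the odd-numbered spurs are pendant by (E).
Join the other spurs that are not pendant to $Q-v$ by a forest in $G^+-v$ containing the legs, and consider the last $S_j$ in it that is not joined to $y$.
The pendant spurs that directly follow it form a plain fork.
So every fork yields a plain one with the same hub and the same end $y$.
Its other end is $x$ or is joined to an old spur in $G^+-v$ by a path with no inner vertex on $Q$.

We find forks as follows.
Take a spanning forest of $G^+$ in which each tree has exactly one vertex on $Q$, its \emph{root}.
Suppose a walk of forest edges and negative edges has inner vertices, all off $Q$ and with root $v$, and its ends have two other, distinct roots.
Then some of the subtrees at $v$ that it visits are the spurs of a fork with these roots as ends.

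\step{Step 3: The hub and the spurs of a plain fork avoid the interior of every special segment.}
Let $A_1\subseteq K^\circ$, $l\in A_0$ and $r\in A_2$.
Let $p,q\in A_1$ be the ends of $g_0,g_2$.
As $A_1$ has no joint, it splits into connected sets $X,Y$, both adjacent to $A_0$ and $A_2$.
If one of them contained $p$ and $q$, the other would be the hub of a flow-star with negative edges $g_0,g_1,g_2$.
So let $p\in X$ and $q\in Y$.

Suppose $X\cup Y$ has two neighbors in $A_0$.
Split $A_0$ into a connected set $H\ni l$ adjacent to one of $X,Y$, say $Y$, and a connected set $H'$ adjacent to the other.
The end of $g_1$ is not in $H'$, because of $\fs{H}{X\cup H',\,Y\cup A_2,\,A_3\cup\dots\cup A_{k-1}}$.
Move $H'$ into $X$ and repeat, on both sides.
In the end $X\cup Y$ has only two neighbors, which are joints.
So $K^\circ=X\cup Y$ is connected, and \emph{$g_1$ has no end in $K^\circ$}.
We now restore the original $A_i$.
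It follows that no connected set containing $p$ and $q$ avoids a positive $l$--$r$ path of $K$: the interior of the path would extend to a hub for $g_0,g_1,g_2$.

Let $O$ be the set of vertices that neither lie in $K$ nor hang at $l$ or $r$.
It is connected and contains the other ends of $g_0$ and $g_2$.
Take a positive circuit $C$ in $K$ through $l$ and $r$, and disjoint positive paths from $p$ and $q$ to the interiors of its two arcs, of least total length.
Each of these paths is separated in $G^+$ from the rest of $C$ by its last vertex.
Otherwise we could shorten it, or connect $p$ and $q$ while avoiding an arc.

Now let a plain fork violate the claim.
Put $X_0=S_1$ if $m=1$, and $X_0=S_1\cup\{v\}\cup S_m$ otherwise.
This is a connected subset of $K^\circ$ that avoids a positive $l$--$r$ path of $K$.
Suppose $x^*\notin O$.
The ends of the negative edge from $X_0$ to $x^*$ have disjoint positive paths to $Q$, and hence to $C$, which lies in the same block.
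One of them can be chosen to end in $K^\circ$.
Contract $C$ to a circuit $l,p,r,q$ so that, up to symmetry, this edge joins $p$ to $q$ or to $l$.
This gives $\fs{r}{p,\{l,q\},O}$.
Thus both terminals lie in $O$.
Using $Q$ and the legs, split $O$ into connected sets $O_r$ and $O_l$, adjacent to $r$ and $l$ respectively, with one terminal each.

Enlarge $X_0$ to a maximal connected set avoiding a positive $l$--$r$ path of $K$.
Say $q\notin X_0$.
In $G^+[K]/X_0$ no single vertex separates $\{X_0,r\}$ from $\{l,q\}$.
By maximality, the two disjoint paths join $X_0$ to $l$ and $q$ to $r$.
Symmetrically there are disjoint paths from $X_0$ to $r$ and from $q$ to $l$.
So we may assume that $g_2$ ends in $O_l$, and use the first two paths.
Add the $q$--$r$ path to $O_r$.
Extend the other path along an $l$--$r$ path avoiding $X_0$ until it is adjacent to this set.
It becomes a hub for the leaves $X_0,O_r,O_l$, a contradiction.

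\step{Step 4: Locating a plain fork.}
By Step~3 the hub and the spurs lie in a segment $K$ that is not special, or the spurs hang at the joint $v$ and we put $K=\{v\}$.
Number the sets so that $K\subseteq A_0\cup A_1$.
For $3\le j\le k-2$ let $M_j$ be the interior of the special segment containing $A_j$ if there is one, and $M_j=A_j$ otherwise.
Delete $v$, everything hanging at $v$, and all vertices of $K^\circ$ outside $Q$ and the legs.
Going forward from $v$, the rest consists of a connected set \emph{before} $M_j$, the set $M_j$, and a connected set \emph{after} $M_j$.
The first and last of these are adjacent to $v$ and joined by $g_j$.

By (F), both terminals lie before $M_j$ or both lie after it.
Indeed, if at most one lies in $M_j$, we can add $M_j$ to a suitable side.
If both do, their disjoint paths along the legs and $Q$ let us split $M_j$ between the two sides.
Therefore:
\begin{itemize}
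\item[(L)] Both terminals lie before $M_3$, or both lie after $M_{k-2}$.
\end{itemize}
A \emph{short arc} is a union of consecutive segments, with the components hanging at their joints, that meets at most four of the $A_i$.
In the first case of (L), the spurs, the legs and the subpath of $Q$ going forward from $v$ through both ends lie in a short arc.
In the second case the same holds backwards.

\step{Step 5: There is no fork.}
Suppose there is one.
A \emph{frame} is a plain fork with a subpath of $Q$, the \emph{zone}, that starts at $v$, passes $x$ and reaches $y$.
The zone ends at $y$ or, if $m=1$, possibly at a later neighbor $v'$ of the spur.
We require that the zone, spurs and legs lie in a short arc.
By Step~4 frames exist.
Choose one whose \emph{outer path}, the rest of $Q$, has fewest vertices.
This path is nonempty since $k\ge5$.
The ends of the zone are the \emph{poles}, and the other vertices of the zone, spurs and legs are \emph{inner}.

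Suppose a positive path $P$ avoiding the poles joins an inner vertex to a vertex $z$ of the outer path.
Take it minimal, so that it lies in the short arc.
If $P$ starts in a spur, then $m=1$; add $P-z$ to the spur and let $z$ serve as $v$ or $v'$.
Otherwise continue $P$ along a leg, if necessary, to a vertex $u$ of the zone.
\begin{itemize}
\item Let $z$ lie beyond $v$. Reroute $Q$ from $z$ to $u$ along $P$. Add the abandoned path between $v$ and $z$ to $S_1\cup S_m$, which gives a single spur with hub $z$. If $x$ was abandoned, extend its leg to $u$. This fails only if $y$ was abandoned or $P$ starts at $y$. Then $v'$ exists; take it as the hub, and extend the legs from $x$ to $z$ and from $y$ to $u$.
\item The case that $z$ lies beyond $v'$ is symmetric.
\item Let $z$ lie beyond the pole $y$. If $P$ starts on the leg of $y$, divert this leg to $z$. Otherwise reroute $Q$ along $P$, extend the leg of $y$ to $z$, and extend that of $x$ to $u$ if $x$ was abandoned.
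\end{itemize}
In each case we get a frame with a shorter outer path, a contradiction.

So each component of $G^+$ without the poles is of exactly one kind: it is \emph{inside} if it contains an inner vertex, \emph{outside} if it contains the outer path, and \emph{neutral} otherwise.
All vertices beyond the short arc are outside.
Choose the forest of Step~2 as follows.
The spurs have root $v$, the legs have roots $x$ and $y$, and the remaining inside vertices are attached to inner ones.
The outside is rooted on the outer path, and each neutral component at a single pole.

By 3-connectivity, a path of $G$ leads from the inside to the outside through neutral components only.
If its first vertex has a pole as its root, prepend a walk from $x$ through the spurs.
We obtain a walk of forest edges and negative edges whose first root is an inner vertex of the zone, whose last root $z$ is on the outer path, and whose other roots are poles.
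If no pole occurs, its one negative edge contradicts (F) for the hub $v$ or $v'$.
Otherwise the last stretch with a common pole as root gives a fork, which we make plain by Step~2, keeping the end $z$.
Its hub is a pole and its other end lies in the zone.
Its spurs and the terminal of that end are not outside, so they lie in the short arc.

Orient and number the $A_i$ for this fork as in Step~4, so that the old zone goes forward from the hub and the first joint of $K$ lies in $A_0$.
That terminal is then not after $M_{k-2}$, since $k\ge5$.
By (L), the subpath of $Q$ from the hub through the old zone to $z$ is the zone of a frame.
Its outer path is shorter, a contradiction.

\step{Step 6: Property (P).}
Let $Q$ be a winding circuit.
We claim that no path of $G$ with distinct ends on $Q$ and no inner vertex on $Q$ has two negative edges.
Otherwise contract its part $X$ between them.
By 3-connectivity and Menger's theorem, $X$ and the two outer ends of these edges have three disjoint paths to $Q$.
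This gives a tree with three branches ending on $Q$, two of which contain a negative edge.
Extend its positive edges to a forest as in Step~2.
Two branches end in vertices other than the root of the center, so three roots occur along their union.
Hence three consecutive stretches of this path have distinct roots, and we get a fork.

Now let a connected set off $Q$ have negative edges $f,f'$ to two distinct vertices outside it.
Let $H$ be the component of $G-V(Q)$ containing it, with respect to all edges.
Suppose a circuit of $H$ contains $f$ and $f'$.
Two of its three disjoint paths to $Q$ start on the same arc between $f$ and $f'$, and going around the other way contradicts the claim.
Otherwise $H$ is the union of two connected subgraphs with a single common vertex $w$, one for $f$ and one for $f'$.
If one of the two edges has an end on $Q$, let it be $f$.
By Menger's theorem there is a path from $w$ through $f$ to some $l\in Q$ within the first part.
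Since $G-l$ is 2-connected and $l\notin f'$, there is also a path from $w$ through $f'$ to $Q-l$ within the second part.
This again contradicts the claim, so (P) holds.

Finally, if $G^+$ had a cut vertex, one of the resulting components would avoid $Q$ and have at most two neighbors in $G$.
So $G^+$ is 2-connected, and any three joints define a ring with the same winding circuits.
\end{proof}

\subsection{Section \ref{sec:complexity}}

\paragraph{Lemma \ref{lem:few}}
\begin{proof}
Guess the partition $T_1,\dots,T_r$ that an optimal solution induces on the ends of the negative edges.
Let $X_i$ be the smallest side of a minimum cut of $G^+$ that contains $T_i$ and avoids the other $T_j$.
These sets are disjoint by the posimodularity of cuts.
The weight of the negative edges within the $T_i$, plus $\frac12\sum_i w(\delta_{G^+}(X_i))$, is at most the optimum.

Start with the components of the $X_i$ as clusters, and treat the components $Y$ of $G^+-\bigcup_iX_i$ in turn.
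The negative edges among the clusters adjacent to $Y$ form a bipartite graph, since otherwise $Y$ is the hub of an odd flow-star.
Merge $Y$ with the color class to which it has the larger positive weight.
This puts no further negative edge into a cluster and cuts at most half of the weight leaving $Y$.
So the final partition attains the lower bound.
\end{proof}

\paragraph{Lemma \ref{lem:circular}}
\begin{proof}
Try all choices for the three vertices $v_0,v_1,v_2$ of the ring.
Split $v_0$ into $v'$ and $v''$, where $v'$ receives the negative edges and those positive edges that lead to $v_1$ in $G^+-\{v_0,v_2\}$.
Call the new positive graph $G^*$.
For a correct choice $G^*+v'v''$ is 2-connected; discard the choice otherwise.
We can then order the vertices from $v'$ to $v''$ so that every other vertex has an earlier and a later neighbor.
Write each negative edge as $st$ with $s$ earlier than $t$.
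For $\beta\in\{0,2,3,\dots,|V|\}$, minimize
\[
\sum_{uv\in E^+}w_{uv}\,|\pi(u)-\pi(v)|+\sum_{st\in E^-}w_{st}\,\varphi_\beta\big(\pi(t)-\pi(s)\big)
\]
over integral $\pi$ with $\pi(v')=0$ and $\pi(v'')=\beta$.
Here $\varphi_0(\tau)=\max(0,1-\tau)$, and $\varphi_\beta(\tau)=\max(0,1-\tau,\tau-\beta+1)$ for $\beta\ge2$.
This is a linear program with a totally unimodular matrix.
The classes of $\pi$ modulo $\beta$ form a partition whose cost is at most the objective value.
Return the best partition found, or any partition if all choices were discarded.
It remains to show that, for a correct choice, some $\beta$ and $\pi$ attain the optimum.

\emph{For a negative edge $st$ with $s\ne v'$, the graph $G^*$ has no disjoint $v'$--$t$ and $s$--$v''$ paths.}
The ordering gives disjoint paths $P_1$ from $v'$ to $s$ and $P_2$ from $t$ to $v''$.
Suppose both pairs exist, and take a minimal minor of $G^*$ with this property.
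In it $P_1\cup P_2$ is spanning, and every edge of the other pair joins $P_1$ to $P_2$.
Two disjoint such edges have their ends in the same order on $P_1$ and $P_2$.
Otherwise the minor could be drawn in a disc with $v',s,t,v''$ in this order on the boundary, and the other pair would cross.
So there are disjoint connected sets $L\ni v'$, $S\ni s$, $R\ni v''$, $T\ni t$, adjacent in this cyclic order.
Choose them with $S\cup T$ maximal.
Then $S\cup T$ has only one neighbor in $L$, or else we could split $L$ and move a part into $S$ or $T$.
Likewise it has only one in $R$, and it has no other neighbors.
It contains none of $v_0,v_1,v_2$.
By 3-connectivity a negative edge leaves $S\cup T$, say from $S$.
But $S$ avoids a winding circuit through $T$ and also has the negative neighbor $t$, contrary to (P).

Among the optimal partitions with connected clusters, take one with fewest clusters.
Adjacent clusters are then joined by a negative edge.
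By (P), a cluster $X$ that avoids a winding circuit has a single outside negative neighbor $x$ and is adjacent only to the cluster of $x$.
The latter meets all winding circuits, for otherwise these would be the only two clusters and neither would contain $v_0$.
Merge every such $X$ into its neighbor.

Now every cluster meets every $v'$--$v''$ path.
If only one cluster is left, put $\beta=0$ and $\pi=0$.
Otherwise the cluster of $v_0$ falls into two parts in $G^*$.
Contracting these parts and the other clusters turns $G^*$ into a path of some length $\beta\ge2$, and we let $\pi$ be the position on this path.
By the claim, $0\le\pi(t)-\pi(s)\le\beta$ for every negative edge $st$.
So the objective value is the cost of the merged partition.

It remains to restore each $X$.
If several negative edges join $X$ to $x$, then $x$ lies on every winding circuit by (P), so $X$ lies entirely before or entirely after $x$ in the ordering.
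Hence these edges have the same direction and the same difference, $0$ or $\beta$.
Changing $\pi$ on $X$ by $1$ or $-1$ makes this difference $1$ or $\beta-1$.
The objective value then equals the optimum.
\end{proof}

\paragraph{Theorem \ref{thm:main}}
\begin{proof}
Replace parallel edges by one edge with their net signed weight, and delete the negative edges between components of $G^+$.
We always return partitions with connected clusters, so this is harmless.
Solve graphs with at most three vertices directly.

If $G$ is 3-connected, it is reduced.
Compute an optimal vertex of $\pflow(G)$ and keep it if it is integral.
Run the algorithm of Lemma~\ref{lem:circular}, and that of Lemma~\ref{lem:few} if $|E^-|=3$.
By Theorem~\ref{thm:structure} the best of these solutions is optimal.

Otherwise $G$ is the union of edge-disjoint graphs $G_1,G_2$ that share two vertices $u,v$ and have $1\le n_1\le n_2$ further vertices.
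Let $\Delta_i$ be the optimum of $G_i$ with $u,v$ apart, minus its optimum with $u,v$ together.
If $\Delta_i>0$, then $G_i$ has a positive $u$--$v$ path.
If $\Delta_i<0$, it has a $u$--$v$ path with exactly one negative edge, since otherwise the clusters of $u$ and $v$ could be merged.
Solve $G_1$ recursively.
\begin{itemize}
\item Suppose $u,v$ come out together. If $G_2$ has a $u$--$v$ path with exactly one negative edge, solve $G_1$ with a heavy negative edge $uv$ to find $\Delta_1$, and replace $G_1$ by a positive edge of weight $\Delta_1$. If it has none, then $\Delta_2\ge0$; replace $G_1$ by a positive edge of weight one.
\item Suppose $u,v$ come out apart. If $G_2$ has a positive $u$--$v$ path, solve $G_1$ with a heavy positive edge $uv$, and replace $G_1$ by a negative edge of weight $-\Delta_1$, or by no edge if $\Delta_1=0$. If it has none, delete $G_1$.
\end{itemize}
Here a heavy edge weighs one more than all others together, and the paths are found by disjoint path computations between two pairs of vertices.
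Solve the remaining graph recursively, and combine its solution with the solution of $G_1$ that agrees with it on $u,v$.

All graphs that occur are strong minors of $G$, hence odd-star-free.
The number of calls satisfies $T(n_1+n_2)\le2T(n_1)+T(n_2)+1$ with $T(1)=1$, so $T(n)\le n^2$.
After scaling to integers, the total weight grows by a bounded number of bits per level of the recursion.
\end{proof}

\paragraph{Theorem \ref{thm:dichotomy}}
\begin{proof}
A maximal positive forest of a glued graph contains the bridge $v_1v_2$ and corresponds to maximal forests of $G_1^+$ and $G_2^+$.
Orient these by Lemma~\ref{lem:trees}, reversing one if necessary so that they agree on the bridge.
The same lemma shows that the glued graph is odd-star-free.
Closure under strong minors is clear, and the polynomial case is Theorem~\ref{thm:main}.

Let the class contain the flow-star with leaves $0,\dots,k-1$, where $k$ is odd.
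Then it contains the positive star with three leaves and two negative edges at one leaf.
Gluing this leaf to a leaf of another star and contracting the new edge duplicates the latter leaf.
So the class contains every positive star with a complete bipartite negative graph on its leaves.
Glue a copy of the flow-star, at its leaf $0$, to each leaf of such a star.
In each copy the leaves $1,\dots,k-1$ form a negative path, whose ends we call its two \emph{literals}.
Literals on opposite sides are joined by negative edges, of which we may keep any subset.

We reduce from maximum cut in a graph $H$.
For each vertex $u$ of $H$ take one copy on either side, with literals $x_u,\bar x_u$ and $y_u,\bar y_u$.
Keep the edges $x_u\bar y_u$ and $\bar x_uy_u$.
For each edge $uv$ of $H$, in one fixed direction, keep $x_uy_v$ and $\bar x_u\bar y_v$ with weight one.
The positive edges at the leaves get weight $2|E(H)|+1$, and all other edges get prohibitive weight.

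An optimal solution cuts off a minimum vertex cover of each negative path.
Such a cover can contain either literal but not both.
The edges $x_u\bar y_u$ and $\bar x_uy_u$ therefore force it to cut off exactly $x_u,y_u$ or exactly $\bar x_u,\bar y_u$ among the literals of $u$.
An edge of $H$ then costs one if its ends make the same choice, and zero otherwise.
So optimal solutions correspond to maximum cuts of $H$.
\end{proof}

\end{document}
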